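# Null-controllability for the beam equation with structural damping: how fast can the control profiles decay?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the hinged beam
$$u_{tt}+\Delta^2u+\rho\Delta^\alpha u_t=\sum_j f^j(t)h^j(x)$$
on $(0,\pi)$, with $\alpha\in[3/2,2)$. In this range, finitely many profiles $h^j$ never give null controllability. We allow infinitely many orthogonal profiles with $\|h^j\|\le\sigma_j$, where $\sigma_j\downarrow0$ is prescribed, and study the infimum $T_*$ of the control times over all such profiles. For $\alpha=3/2$ we prove
$$T_*=2\rho\,\limsup_{j\to\infty} j^{-1}\log\log(1/\sigma_j).$$
For $\alpha\in(3/2,2)$ we prove that $T_*$ is finite exactly when $j^{-(4-2\alpha)/(2\alpha-3)}\log(1/\sigma_j)$ is bounded, and zero exactly when this sequence tends to zero. Whenever the sequence has a limit, we compute $T_*$ in terms of an explicit constant. The upper bounds come from dividing the Fourier modes among the profiles. The lower bounds come from an inequality that compares an arbitrary finite family of vector exponentials with distinct real exponents to such a divided family.

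## 1 Introduction

Write $\Delta=-\partial_x^2$ for the positive Dirichlet Laplacian in $L^2(0,\pi)$. Put $\varphi_n=\sqrt{2/\pi}\sin nx$ and $X^s=\mathrm{Dom}(\Delta^{s/2})$. Fix $\rho>0$ and $\alpha\in[3/2,2)$, and consider
$$u_{tt}+\Delta^2u+\rho\Delta^\alpha u_t=Bf:=\sum_{j\ge1}f^j(t)h^j(x),\tag{1.1}$$
$$u=u_{xx}=0\ \text{ at }x=0,\pi,\qquad (u,u_t)|_{t=0}=(u^0,u^1).$$
The system is *null controllable in time $T$* if for every $(u^0,u^1)\in X^2\times X^0$ some $f\in L^2(0,T;\ell^2)$ gives $u(T)=u_t(T)=0$.

Avdonin, Edward and Ivanov [4] showed that finitely many profiles suffice when $1<\alpha<3/2$. Their method is to give each Fourier mode to one profile, so that the moment problem splits into scalar ones. They also showed that no finite number of profiles suffices when $\alpha\ge3/2$. This suggests two questions for the latter range. How close to finite rank can $B$ be? And can profiles that share modes do better than a splitting?

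Let $\sigma_j=e^{-a_j}$ be a positive nonincreasing sequence tending to zero. Call $\{h^j\}$ *admissible* if the $h^j$ are mutually orthogonal in $L^2(0,\pi)$ and $\|h^j\|\le\sigma_j$. Up to a change of control variables, this describes all control operators whose singular values are at most $\sigma_j$. Call the family *split* if each $\varphi_n$ occurs in exactly one profile. Define
$$T_*=\inf\{T>0:\ \text{some admissible family makes (1.1) null controllable in time }T\},$$
with $\inf\emptyset=\infty$.

Throughout, $p=1/(4-2\alpha)\ge1$. For $p>1$ put
$$J_p=\max_{0<k<1}\ \left(\int_0^k\sqrt{\frac{k^2-x^2}{1-x^2}}\,dx\right)^{p-1}\frac1\pi\int_k^1\sqrt{\frac{x^2-k^2}{1-x^2}}\,\frac{dx}{x^p}.\tag{1.2}$$

**Theorem 1.**

*A) (Critical damping exponent.) If $\alpha=3/2$, then*
$$T_*=2\rho\,\limsup_{j\to\infty}\frac{\log a_j}{j}.\tag{1.3}$$

*B) (Larger exponents.) Let $\alpha\in(3/2,2)$, and let $\overline\ell$ and $\underline\ell$ be the upper and lower limits of $a_j^{p-1}/j$. Then*
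$$\max\Big(2\overline\ell,\ \frac{\underline\ell}{J_p}\Big)\le\frac{p-1}{p}\Big(\frac{T_*}{\rho}\Big)^p\le\frac{\overline\ell}{J_p}.\tag{1.4}$$
*Thus $T_*<\infty$ if and only if $\overline\ell<\infty$, and $T_*=0$ if and only if $\overline\ell=0$. If $a_j^{p-1}/j\to\ell$, then*
$$T_*=\rho\left(\frac{\ell}{(2\alpha-3)J_p}\right)^{4-2\alpha}.$$

*C) (Splitting.) Let $T_0$ be the value in (1.3), or the upper bound for $T_*$ given by (1.4). If $T_0<\infty$, a single admissible split family makes (1.1) null controllable in every time $T>T_0$.*

For geometrically decaying profiles, a second critical damping exponent appears.

**Corollary 1.** *Let $\sigma_j=e^{-\ell j}$ with $\ell>0$. Then $T_*=0$ for $\alpha\in[3/2,7/4)$ and $T_*=\infty$ for $\alpha\in(7/4,2)$. For $\alpha=7/4$ we have $T_*=\rho\sqrt{2\ell/J_2}$.*

Numerically, the last value is about $5.4\,\rho\sqrt\ell$.

**Remark 1.** The obvious choice $h^j=\sigma_j\varphi_j$ works only if $a_j=O(j^{4-2\alpha})$; see (2.2). At $\alpha=3/2$ it therefore permits only exponential decay, while the best profiles permit doubly exponential decay.

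The main difficulty is the sharp lower bound, which must cover all ways of mixing the modes. To describe our tool, let
$$\Gamma(z,\zeta)=\log\left|\frac{z+\bar\zeta}{z-\zeta}\right|$$
be the Green function of $\mathbb H=\{\Re z>0\}$. Suppose a profile of size $e^{-a_j}$ alone controls a set $S_j$ of modes with decay rates $\mu_n$. Up to logarithmic terms, the biorthogonal function for $n\in S_j$ then has logarithmic norm
$$a_j+\sum_{k\in S_j\setminus\{n\}}\Gamma(\mu_n,\mu_k).$$
The next theorem gives a relation of this form for arbitrary profiles. Nonnegative vectors $\nu^j$ take the place of the indicator functions of the sets $S_j$.

**Theorem 2.** *Let $1\le\mu_1<\dots<\mu_N$ have gaps at least $\delta\in(0,1]$, and let $A=\mathrm{diag}(\mu_n)$. Let $B$ be a positive definite $N\times N$ matrix with eigenvalues $e^{-a_1}\ge\dots\ge e^{-a_N}$. Put*
$$G=\int_0^\infty e^{-tA}B^2e^{-tA}\,dt,$$
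*and suppose $2\mu_n(G^{-1})_{nn}\le e^{2\kappa_n}$ for all $n$. Set*
$$r=\frac{\delta}{6N^3},\qquad R=7\log(10N)+\log\frac1r,$$
$$K_{nk}=\Gamma(\mu_n,\mu_k)\quad(n\ne k),\qquad K_{nn}=\log\frac{2\mu_n}{r}.$$
*Then for every $g\in[0,\infty)^N$ there are $\nu^1,\dots,\nu^N\in[0,\infty)^N$ such that*
$$(K\nu^j)_n=\kappa_n-a_j+R\quad\text{whenever }\nu^j_n>0,\tag{1.5}$$
$$\sum_j\sum_ng_n\nu_n^j\ge\Big(1-\frac1N\Big)\sum_ng_n.\tag{1.6}$$

The error $R$ does not depend on $B$. To prove Theorem 2, we locate zeros of linear combinations of minors of a rational matrix built from $G$. Combined with an extremal problem for Green potentials, whose value is $J_p$, the theorem gives the lower bounds in Theorem 1. The extremal measure then shows how the modes should be divided.

After a review of related work, Section 2 sets up the moment problem and solves the extremal problem. Sections 3 and 4 contain the proofs of Theorems 2 and 1. One computation is left to the appendix.

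### 1.1 Literature review

Structural damping goes back to Chen and Russell [8]. Null controllability with controls on the whole domain was studied by Lasiecka and Triggiani [10], and with controls on open subsets by Miller [12] and in [4]. Boundary control is treated in [3]. These results do not address compact control operators of infinite rank.

The closest result to ours is Theorem 1C of [4], which excludes finite rank for $\alpha\ge3/2$. It rests on the classical Müntz–Blaschke obstruction; see [5, 9], and [11] for the fractional heat equation. Our split families extend the construction in [4, Theorem 1B] to infinitely many profiles. Decompositions of the spectra of bases of vector exponentials are discussed in [5, Ch. II]; those are qualitative and concern a fixed finite number of inputs.

Minimal control times for a *given* control operator in parabolic problems are studied, for example, in [1]. Optimal design of a lumped parabolic actuator is studied in [13]. Recently Trélat and Zuazua [15] optimized finite dimensional Gramians under rank and trace constraints. Here all the singular values are constrained, and the system is infinite dimensional.

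Green potentials also underlie the Zolotarev bounds for singular values of solutions of Lyapunov equations [7]. Townsend and Wilber [14] extended those bounds to right-hand sides with decaying singular values. Theorem 2 instead concerns the individual diagonal entries of $G^{-1}$ and allows an arbitrary weight $g$. That freedom gives the sharp constants. The rational matrix in its proof comes from the standard realization of a matrix inner function [6].

We have not found the decay thresholds or the minimal times of Theorem 1 in the literature.

## 2 Frequency set and Green potentials

Multiplying all $\sigma_j$ by one constant changes neither $T_*$ nor the limits in Theorem 1. In proving that theorem we therefore assume $a_j\ge1$.

### 2.1 Frequency set

For large $n$, the roots of $\lambda^2+\rho n^{2\alpha}\lambda+n^4$ are $-\mu_n$ and $-\tilde\mu_n$, where
$$\mu_n=\frac{n^{1/p}}{\rho}\cdot\frac{2}{1+\sqrt{1-4\rho^{-2}n^{4-4\alpha}}},\qquad \tilde\mu_n=\frac{n^4}{\mu_n}.$$
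Consequently
$$n\sim(\rho\mu_n)^p,\qquad \mu_{n+1}-\mu_n\sim\frac{\mu_n^{1-p}}{p\rho^p},\qquad \tilde\mu_n\sim\rho n^{2\alpha},\qquad \tilde\mu_{n+1}-\tilde\mu_n\to\infty.\tag{2.1}$$
Fix $n_0$ so that, for $n\ge n_0$, both sequences increase strictly and $1\le\mu_n<\tilde\mu_n$. We use these symbols only for $n\ge n_0$.

Let $u_n$ and $F_n$ be the Fourier coefficients of $u$ and $Bf$. The function $y=u_n'+\tilde\mu_nu_n$ solves $y'=-\mu_ny+F_n$. Hence $u_n(T)=u_n'(T)=0$ is equivalent to
$$\int_0^TF_n(T-t)e^{-\mu_nt}\,dt=-e^{-\mu_nT}(u_n^1+\tilde\mu_nu_n^0),\tag{2.2}$$
together with the same equation with $\mu_n$ and $\tilde\mu_n$ exchanged.

### 2.2 An extremal problem

For a positive measure $\nu$ on $\mathbb H$, write $U^\nu(z)=\int\Gamma(z,\zeta)\,d\nu(\zeta)$. We identify a density on $(0,\infty)$ with its measure. For $0<x<y$,
$$\Gamma(x,y)=2\,\mathrm{artanh}(x/y)\ge 2x/y.\tag{2.3}$$
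For $0<x\le d$, direct integration and concavity of the logarithm give
$$\int_0^d\Gamma(x,y)\,dy=x\int_{d/x-1}^{d/x+1}(1+\log s)\,ds\le2x\Big(1+\log\frac dx\Big).\tag{2.4}$$
For $0<k<1$ put
$$\psi_k(x)=\frac1\pi\sqrt{\frac{x^2-k^2}{1-x^2}}\ \mathbf 1_{(k,1)}(x),\qquad b(k)=\int_0^k\sqrt{\frac{k^2-x^2}{1-x^2}}\,dx.$$

**Lemma 1.** *We have $U^{\psi_k}(x)\ge x-b(k)$ on $(0,1]$, with equality on $[k,1]$. The function $b$ takes every value in $(0,1)$, and the maximum in (1.2) is attained.*

The proof is in the appendix.

**Lemma 2.** *Let $T,a>0$. Let $\nu\ge0$ have bounded density and compact support in $(0,\infty)$, and suppose $U^\nu(x)\le Tx-a$ on $\operatorname{supp}\nu$. Then*

1. $\int x^{-1}d\nu\le T/2$;
2. $\int x^{-p}d\nu\le J_pT^pa^{1-p}$ *if $p>1$.*

**Proof.** Assume $\nu\ne0$, and let $c=\min\operatorname{supp}\nu$. The potential $U^\nu$ is continuous and vanishes on $i\mathbb R$ and at infinity. The maximum principle gives $U^\nu(z)\le T\Re z$ in $\mathbb H$. Taking $z\in(0,c)$ and using (2.3) proves (1).

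For (2), note that $\partial_x^2\Gamma(x,y)=(x-y)^{-2}-(x+y)^{-2}>0$. So $U^\nu$ is convex on each gap of the support. It also decreases to the right of the support. Therefore
$$U^\nu(x)\le Tx-a\quad\text{for all }x\ge c.\tag{2.5}$$

Let $\phi=x^{-p}$ on the ray $[c,\infty)$, and $\phi=0$ elsewhere in $\mathbb H$. This function is upper semicontinuous, and by (2.3) it lies below a multiple of $\Gamma(\cdot,c)$. Let $H$ be the lower semicontinuous regularization of the infimum of all superharmonic majorants of $\phi$. By the fundamental convergence theorem [2, Ch. 5], $H$ is superharmonic and equals that infimum outside a polar set. In particular $H\ge\phi$ holds $\nu$-almost everywhere, and $H>0$. Since $H$ lies below a potential, $H=U^\tau$ for some measure $\tau\neq0$.

The function $H$ is harmonic on the open set $\{H>\phi\}$. Indeed, on a small disc where $\phi<t<H$ for a constant $t$, Poisson modification preserves the class of majorants. Thus
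$$\operatorname{supp}\tau\subset\{x\ge c:\ H(x)\le x^{-p}\}.$$
By (2.3), $xH(x)$ is bounded away from zero for large $x$. As $p>1$, it follows that $d=\max\operatorname{supp}\tau$ is finite.

For $\lambda\ge1$ we have $\lambda^{-p}\phi(z/\lambda)\le\phi(z)$, and hence $\lambda^{-p}H(z/\lambda)\le H(z)$. So $x^pH(x)$ is nondecreasing, and
$$H(x)\le x^{-p}\quad\text{on }(0,d].\tag{2.6}$$

By symmetry of $\Gamma$ and (2.5),
$$0<\int x^{-p}d\nu\le\int H\,d\nu=\int U^\nu d\tau\le\int(Tx-a)\,d\tau.$$
Therefore $Td>a$, and we can choose $k$ with $Td\,b(k)=a$. By Lemma 1, the measure $\nu^*=T\psi_k(x/d)\,dx$ satisfies $U^{\nu^*}\ge Tx-a$ on $(0,d]$. Using (2.6),
$$\int(Tx-a)\,d\tau\le\int H\,d\nu^*\le\int x^{-p}d\nu^*=T^pa^{1-p}\,b(k)^{p-1}\int x^{-p}\psi_k\,dx.$$
The last expression is at most $J_pT^pa^{1-p}$. $\Box$

## 3 Proof of Theorem 2

**Step 1. A rational matrix.** The matrix $G$ is positive definite and satisfies $AG+GA=B^2$. Put
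$$Y(z)=B^{-1}+BG^{-1}(z-A)^{-1}.$$
Its $n$th column is $B^{-1}e_n+v_n/(z-\mu_n)$, where $v_n=BG^{-1}e_n$. The identity
$$G^{-1}B^2G^{-1}=G^{-1}A+AG^{-1}\tag{3.1}$$
gives $|v_n|^2=2\mu_n(G^{-1})_{nn}\le e^{2\kappa_n}$.

For $z\in i\mathbb R$, the right side of (3.1) equals $-G^{-1}(z-A)-(\bar z-A)G^{-1}$. Substituting this in the expansion of $(YB)^*(YB)$ shows that $Y(z)B$ is unitary. So on $i\mathbb R$ the singular values of $Y$ are $e^{a_1}\le\dots\le e^{a_N}$. Also, since $B^2G^{-1}=A+GAG^{-1}$,
$$\det(Y(z)B)=\frac{\det(z-A+B^2G^{-1})}{\det(z-A)}=\prod_n\frac{z+\mu_n}{z-\mu_n}.\tag{3.2}$$

**Step 2. Minors.** For $0\le m\le N$, let $\Phi_m(z)$ be the vector of all minors of $Y(z)$ of order $N-m$. Thus $\Phi_0=\det Y$ and $\Phi_N=1$. Each entry of $\Phi_m$ is a polynomial of degree at most $N$ divided by $\prod_n(z-\mu_n)$.

By the Cauchy–Binet formula, $|\Phi_m|^2$ is the elementary symmetric function of degree $N-m$ in the squared singular values of $Y$. By (3.2) it does not vanish on $\overline{\mathbb H}\setminus\{\mu_n\}$. On this set put
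$$w_m=\log|\Phi_{m-1}|-\log|\Phi_m|,\qquad1\le m\le N.$$
Newton's inequalities give $w_1\le\dots\le w_N$. Moreover,
$$w_m\ge a_m-\tfrac12\log N\quad\text{on }i\mathbb R.\tag{3.3}$$
To see this, enlarge each $(N-m)$-element subset of $\{1,\dots,N\}$ by an index $\ge m$ that it does not contain. Each enlarged set arises at most $N$ times, so $|\Phi_{m-1}|^2\ge N^{-1}e^{2a_m}|\Phi_m|^2$.

The closed discs $D_n=\{|z-\mu_n|\le r\}$ are disjoint and lie in $\mathbb H$. Let $\omega_n$ be normalized arc length on $\partial D_n$, and write $\langle F\rangle_n=\int F\,d\omega_n$.

Let $\Phi_m^{(n)}$ be the part of $\Phi_m$ formed by the minors that omit column $n$. It is holomorphic near $D_n$. View the minors as coordinates of exterior products of columns, and use $|v\wedge\xi|\le|v||\xi|$. This gives
$$|\operatorname{Res}_{\mu_n}\Phi_{m-1}|\le|v_n|\,|\Phi_m^{(n)}(\mu_n)|.$$
Since $\log|\Phi_m^{(n)}|$ is subharmonic near $D_n$, we obtain
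$$\log|\operatorname{Res}_{\mu_n}\Phi_{m-1}|\le\kappa_n+\langle\log|\Phi_m|\rangle_n.\tag{3.4}$$

**Step 3. Scalar functions and their zeros.** Let $L=\log(10N)$, and let $P_n$ be the harmonic measure of $\mathbb H$ at $\mu_n$. We claim that for each $m$ some linear combination $\phi_m$ of the entries of $\Phi_m$ satisfies, for all $n$,
$$|\operatorname{Res}_{\mu_n}\phi_m|\le e^L|\operatorname{Res}_{\mu_n}\Phi_m|,\qquad\left|\int\log\frac{|\phi_m|}{|\Phi_m|}\,d\omega\right|\le L\quad(\omega=\omega_n,\ P_n).\tag{3.5}$$

For $m=0,N$ take $\phi_m=\Phi_m$. Otherwise take independent standard complex Gaussian coefficients. At each point, $\phi_m/|\Phi_m|$ is then a standard complex Gaussian $\xi$, and
$$\mathbb E(|\xi|+|\xi|^{-1})=\tfrac32\sqrt\pi<3.$$
By the inequalities of Jensen and Markov, each integral condition fails with probability at most $3e^{-L}$. Each residue condition fails with probability at most $e^{-L}$. The total is at most $7Ne^{-L}<1$, which proves the claim.

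Write $\phi_m=\pi_m/\prod_n(z-\mu_n)$, and let $\eta_m$ be the counting measure of the zeros of the polynomial $\pi_m$ in $\mathbb H$. Its mass is at most $N$. We have $\eta_N=\sum_n\delta_{\mu_n}$, and $\eta_0=0$ by (3.2). The Poisson–Jensen formula, averaged over $\partial D_n$, reads
$$\Big\langle\log\Big|\frac{\phi_{m-1}}{\phi_m}\Big|\Big\rangle_n=\int\log\Big|\frac{\phi_{m-1}}{\phi_m}\Big|\,dP_n+\langle U^{\eta_m}-U^{\eta_{m-1}}\rangle_n.\tag{3.6}$$

Define
$$E_m=\{n:\ \langle w_m\rangle_n\le\kappa_n+2L+\log(1/r)\},\qquad E_{N+1}=\emptyset.$$
These sets decrease with $m$, because $w_m$ increases. From (3.3), (3.5) and (3.6),
$$\langle U^{\eta_m}-U^{\eta_{m-1}}\rangle_n\le\kappa_n-a_m+R\qquad(n\in E_m).\tag{3.7}$$
For the other indices we have
$$\eta_{m-1}(D_n)\ge1\qquad(n\notin E_m,\ 1\le m\le N+1).\tag{3.8}$$
This is clear for $m=N+1$. Let $m\le N$, and suppose $\pi_{m-1}$ has no zero in $D_n$. Then $\log|(z-\mu_n)\phi_{m-1}|$ is harmonic there, so
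$$\log|\operatorname{Res}_{\mu_n}\phi_{m-1}|=\log r+\langle\log|\phi_{m-1}|\rangle_n.$$
Together with (3.4) and (3.5), this gives $n\in E_m$. So (3.8) holds. Since $\eta_0=0$, it also shows that $E_1=\{1,\dots,N\}$.

**Step 4. Summation.** We use the following fact twice.

$(*)$ *For every $E\subset\{1,\dots,N\}$ and $y\in\mathbb R^N$ there is $\tau\ge0$, supported in $E$, with $K\tau\ge y$ on $E$ and $K\tau=y$ on $\operatorname{supp}\tau$.*

Indeed, $K$ is symmetric with positive entries. So $\frac12(K\tau,\tau)-(y,\tau)$ attains its minimum over the nonnegative vectors supported in $E$, and $(*)$ is the optimality condition.

Apply $(*)$ with $E=E_m$ and $y=g$, and call the result $\tau^m$. Since $K_{nn}\ge1$, we have $\tau^m_n\le g_n$. Put $H_{N+1}=0$ and
$$H_m=\sum_n\tau_n^mU^{\omega_n},\qquad\text{where}\quad U^{\omega_n}(z)=\log\frac{|z+\mu_n|}{\max(|z-\mu_n|,r)}.$$
Then $H_m(\mu_n)=(K\tau^m)_n$. On $D_n$ each $U^{\omega_k}$ has gradient at most $1+2/\delta$. Hence
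$$|H_m-H_m(\mu_n)|\le\varepsilon:=3r\|g\|_1/\delta\quad\text{on }D_n.$$

If $n\in\operatorname{supp}\tau^{m+1}$, then $n\in E_m$, so $H_{m+1}(\mu_n)=g_n\le H_m(\mu_n)$. Thus $H_m-H_{m+1}\ge-2\varepsilon$ on these discs. Outside them the difference is superharmonic, and it vanishes on $i\mathbb R$ and at infinity. Therefore $H_m-H_{m+1}\ge-2\varepsilon$ throughout $\mathbb H$.

Now use (3.7), summation by parts, and (3.8):
$$\begin{aligned}\sum_{m=1}^N\sum_n\tau_n^m(\kappa_n-a_m+R)&\ge\sum_{m=1}^N\int H_m\,d(\eta_m-\eta_{m-1})\\&=\sum_{m=1}^N\int(H_m-H_{m+1})\,d\eta_m\\&\ge\sum_{m=1}^N\ \sum_{n\notin E_{m+1}}(H_m-H_{m+1})(\mu_n)-2N^2\varepsilon.\end{aligned}$$
For fixed $n$, let $m(n)$ be the last $m$ with $n\in E_m$. The sum over $m$ telescopes to $H_{m(n)}(\mu_n)\ge g_n$. Since $2N^2\varepsilon=\|g\|_1/N$, we get
$$\sum_m\sum_n\tau_n^m(\kappa_n-a_m+R)\ge(1-1/N)\|g\|_1.\tag{3.9}$$

Finally, apply $(*)$ with $E=\operatorname{supp}\tau^m$ and $y_n=\kappa_n-a_m+R$, and call the result $\nu^m$. It satisfies (1.5), and
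$$(\tau^m,y)\le(\tau^m,K\nu^m)=(K\tau^m,\nu^m)=(g,\nu^m).$$
With (3.9), this proves (1.6). $\Box$

## 4 Proof of Theorem 1

### 4.1 Lower bounds in parts A and B

Suppose an admissible family gives null controllability in time $T$, and fix $T'>T$. By the closed graph theorem, the data $(0,\varphi_n)$ have null controls of norm at most $C$, uniformly in $n$. By (2.2), every finite sequence $(c_k)$ then satisfies
$$|c_n|\le Ce^{T\mu_n}\Big\|\sum_kc_ke^{-\mu_kt}B^*\varphi_k\Big\|_{L^2(0,\infty;\ell^2)}.\tag{4.1}$$

For large $M$ let $\mathcal N=\{n:\ \log^2M\le\mu_n\le M-1\}$. By (2.1), it has $N\asymp M^p$ elements, and we may take $\delta\asymp M^{1-p}$. Thus $R=O(\log M)$.

Compress $BB^*$ to the span of $\{\varphi_n\}_{n\in\mathcal N}$. The $j$th eigenvalue of the compression is at most $\sigma_j^2$. Raising these eigenvalues to $\sigma_j^2$ only increases the right side of (4.1). So Theorem 2 applies with $\kappa_n=T\mu_n+C\log M$. We use the weight $g_n=\mu_n^{-q}$, where $q=1$ or $q=p$.

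Spread each mass $\nu^j_n$ uniformly over $[\mu_n-3r,\mu_n+3r]$, and call the resulting measure $\nu_j$. On its own interval, a unit mass has potential at most
$$\log(2\mu_n+6r)+1-\log(3r).$$
This is at most $K_{nn}$ for large $M$, because $e<3$. Between different intervals the kernel differs from $K_{nk}$ by $O(r/\delta)=O(N^{-3})$. By (1.5), the total mass of $\nu_j$ is $O(NM)=O(N^2)$. Hence, for large $M$,
$$U^{\nu_j}(x)\le Tx-a_j+C\log M\le T'x-a_j\quad\text{on }\operatorname{supp}\nu_j.$$
In particular, $\nu_j=0$ whenever $a_j\ge T'M$. By (1.6),
$$\sum_{n\in\mathcal N}\mu_n^{-q}\le(1+o(1))\sum_{j:\,a_j<T'M}\int x^{-q}d\nu_j.\tag{4.2}$$

First take $q=1$ and $M=a_i/T'$, with $i\to\infty$. Fewer than $i$ terms occur on the right, so Lemma 2(1) gives
$$\sum_{n\in\mathcal N}\mu_n^{-1}\le(1+o(1))\,\frac{T'i}{2}.$$
If $p=1$, the left side is asymptotic to $\rho\log a_i$. Therefore
$$2\rho\limsup_{i\to\infty}\frac{\log a_i}{i}\le T'.$$
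If $p>1$, the left side is asymptotic to $\frac p{p-1}\rho^pM^{p-1}$. Therefore $2\overline\ell\le\frac{p-1}p(T'/\rho)^p$.

Next take $q=p>1$, and let $0<\ell<\underline\ell$. For large $j$ we have $a_j^{p-1}\ge\ell j$. By Lemma 2(2), the sum on the right of (4.2) is at most
$$J_pT'^p\sum_{j:\,a_j<T'M}a_j^{1-p}\le J_pT'^p\,\frac{p-1}{\ell}\log M+O(1).$$
The left side of (4.2) is asymptotic to $p\rho^p\log M$. Hence $\ell/J_p\le\frac{p-1}p(T'/\rho)^p$.

Letting $T'\downarrow T$ and $\ell\uparrow\underline\ell$ proves all the lower bounds.

### 4.2 Splitting the modes

It remains to prove part C, which contains the upper bounds. We first reduce it to a choice of measures. Put $I_l=[l^2,(l+1)^2)$.

**Proposition 1.** *Let $T_0\ge0$. Let $\nu_j$ be nonzero, nonnegative integrable densities, supported for large $j$ in $[c_j,c_j^2]$, where $c_j\to\infty$. Suppose all $\nu_j$ have compact support, and:*

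*(a) $\nu_j(I_l)\le Cl^{3/2}$ for all $j,l\geq1$;*

*(b) $\sum_j\nu_j(x)\ge(1-o(1))\,p\rho^px^{p-1}$ as $x\to\infty$;*

*(c) for each fixed integer $i\ge0$,*
$$U^{\nu_j}(x)+a_{j+i}\le(T_0+o(1))x$$
*uniformly on $\operatorname{supp}\nu_j$, as $j\to\infty$.*

*Then some admissible split family makes (1.1) null controllable in every time $T>T_0$.*

**Proof.** *The partition.* By (2.1) and (b), there are numbers $\theta_l\to1$ such that, for large $l$,
$$\#\{n:\mu_n\in I_l\}\le\theta_l\sum_j\nu_j(I_l).$$
For these $l$, distribute the indices $n$ with $\mu_n\in I_l$ among disjoint sets $S_j$, giving at most $\lceil\theta_l\nu_j(I_l)\rceil$ of them to $S_j$. Each $S_j$ is finite, and only finitely many indices remain unassigned. Put
$$\Lambda_j=\{\mu_n,\tilde\mu_n:\ n\in S_j\}.$$
For large $j$ and $n\in S_j$, (2.1) gives
$$c_j/2\le\mu_n\le2c_j^2,\qquad n\le Cc_j^{2p},\qquad\tilde\mu_n\ge C^{-1}c_j^{3p}.\tag{4.3}$$
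So there is $j_0$ such that $\Lambda_j$ has $2|S_j|$ distinct elements for $j>j_0$.

Let $i$ be the number of positive integers outside $\bigcup_{j>j_0}S_j$. Give each such integer $n$ its own profile $h^m=\sigma_m\varphi_n$, with $1\le m\le i$. For $j>j_0$ with $S_j\ne\emptyset$, put
$$h^{j+i}=\sigma_{j+i}|S_j|^{-1/2}\sum_{n\in S_j}\varphi_n.$$
Set all other profiles to zero. This family is admissible, split, and independent of $T$.

System (1.1) now decouples into finite dimensional systems with one control each. Each is controllable in any positive time: it either consists of a single mode, or has the moment equations (2.2) with distinct exponents. It suffices to bound their control costs uniformly for large $j$.

*The interaction sums.* We claim that, uniformly for $\lambda\in\Lambda_j$ as $j\to\infty$,
$$\Pi_j(\lambda):=\sum_{\lambda'\in\Lambda_j\setminus\{\lambda\}}\Gamma(\lambda,\lambda')\le(T_0+o(1))\lambda-a_{j+i}.\tag{4.4}$$

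If $\lambda=\tilde\mu_n$, there are $O(c_j^{2p})$ terms, each of size $O(\log c_j)$. Also $a_{j+i}=O(c_j^2)$ by (c). By (4.3), both $\Pi_j(\lambda)$ and $a_{j+i}$ are $o(\lambda)$, which gives (4.4).

Now let $\lambda=\mu_n\in I_m$. Choose $x\in I_m\cap\operatorname{supp}\nu_j$, so that $x\sim\lambda\sim m^2$. We divide the terms into three groups.

The terms $\lambda'=\tilde\mu_k$ contribute at most $C\lambda\sum_{k\in S_j}k^{-3}=o(\lambda)$.

The terms $\lambda'=\mu_k\in I_l$ with $|l-m|\le m^{1/4}$ number $O(m^{7/4})$, by (a). Each is $O(\log m)$, by (2.1). They too contribute $o(\lambda)$.

For the remaining terms $\lambda'=\mu_k\in I_l$, we have
$$\Gamma(\lambda,\lambda')\le(1+o(1))\,\Gamma(x,y)\quad\text{uniformly for }y\in I_l.\tag{4.5}$$
To check this, write $\Gamma(x,y)=\gamma(|\log(x/y)|)$ with $\gamma(s)=2\,\mathrm{artanh}\,e^{-s}$. Then $|\gamma'|/\gamma\le1+1/(2s)$. Let $l_-=\min(l,m)$, which tends to infinity with $j$. The two arguments of $\gamma$ in (4.5) differ by at most $4/l_-$. Both are at least $C^{-1}\min(1,m^{1/4}/l_-)$. So the logarithm of the ratio of the two values is $O(1/l_-+m^{-1/4})$, which proves (4.5).

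The third group therefore contributes at most
$$(1+o(1))\Big(U^{\nu_j}(x)+\sum_{|l-m|>m^{1/4}}\Gamma(x,l^2)\Big),$$
where the sum accounts for rounding up. Its terms are $O(\log m)$ for $l\le3m$ and $O(m^2/l^2)$ for $l>3m$. Thus the sum is $O(m\log m)=o(\lambda)$. Condition (c) now gives (4.4).

*The cost.* Fix $T>T_0$ and put $\epsilon=(T-T_0)/2$. By Cauchy's determinant formula, the distance in $L^2(0,\infty)$ from $e^{-\lambda t}$ to the span of the other exponentials of $\Lambda_j$ is $(2\lambda)^{-1/2}e^{-\Pi_j(\lambda)}$. Let $F(t)=\sum_{\lambda\in\Lambda_j}b_\lambda e^{-\lambda t}$. By (4.3) and (4.4), for large $j$,
$$\sum_\lambda|b_\lambda|e^{-T\lambda}\le e^{-\epsilon c_j/2}\sigma_{j+i}\|F\|_{L^2(0,\infty)}.$$
Since $\lambda\ge1$, the norm $\|F\|_{L^2(T,\infty)}$ is at most the left side, and so can be absorbed. This yields
$$\sum_\lambda|b_\lambda|e^{-T\lambda}\le2e^{-\epsilon c_j/2}\sigma_{j+i}\|F\|_{L^2(0,T)}.$$
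By duality, for any numbers $\zeta_\lambda$ the moment problem
$$\int_0^Tf(T-t)e^{-\lambda t}dt=\zeta_\lambda e^{-\lambda T},\qquad\lambda\in\Lambda_j,$$
has a solution with $\|f\|\le2e^{-\epsilon c_j/2}\sigma_{j+i}\max|\zeta_\lambda|$.

In (2.2) we have $F_n=\sigma_{j+i}|S_j|^{-1/2}f^{j+i}$. Both $|S_j|$ and $\tilde\mu_n$ are bounded by powers of $c_j$. Hence the modes in $S_j$ are brought to rest by a control with
$$\|f^{j+i}\|_{L^2(0,T)}^2\le c_j^Ce^{-\epsilon c_j}\sum_{n\in S_j}\big(|u_n^0|^2+|u_n^1|^2\big).$$
These bounds are summable in $j$, so $f\in L^2(0,T;\ell^2)$. $\Box$

### 4.3 Proof of part C

We construct measures satisfying the hypotheses of Proposition 1.

**Case 1: $p=1$.** Let $\beta=\limsup j^{-1}\log a_j<\infty$, so that $T_0=2\rho\beta$. For $m\ge2$ put
$$\beta_m=\sup_{n\ge m}\frac{n+\log a_{n(n+3)/2}}{n(n-1)/2},\qquad\beta_1=\beta_2,\qquad s_m=\sum_{n<m}n\beta_n.$$
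The $\beta_m$ are nonincreasing, with limit at most $\beta$. Moreover,
$$s_m\ge\tfrac12m(m-1)\beta_m\ge m+\log a_{m(m+3)/2}.$$
The first inequality also gives $s_{m+1}\le2s_m$ for $m\ge3$.

For each $m\ge3$, take $m$ copies of the density $\rho/m$ on $[e^{s_m},e^{s_{m+1}}]$, and number all the copies consecutively. The support condition, (a) and (b) hold. A copy in group $m$ has number $j\le m(m+1)/2$. On its support, for $m\ge i$,
$$a_{j+i}\le e^{-m}x,\qquad U^{\nu_j}(x)\le2\rho\,(\beta_m+1/m)\,x,$$
where the second bound is (2.4). This proves (c).

**Case 2: $p>1$ and $0<\overline\ell<\infty$.** Here $(p-1)J_pT_0^p=p\rho^p\overline\ell$. Let $k$ attain the maximum in (1.2), and put
$$d_j=\frac{(\overline\ell j)^{1/(p-1)}}{T_0\,b(k)},\qquad\nu_j(x)=T_0\,\psi_k(x/d_j),\qquad c_j=kd_j.$$
By Lemma 1, $U^{\nu_j}(x)=T_0x-(\overline\ell j)^{1/(p-1)}$ on the support $[kd_j,d_j]$. Since $a_{j+i}\le(1+o(1))(\overline\ell j)^{1/(p-1)}$, condition (c) holds.

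The bound $\psi_k(y)\le(1-y)^{-1/2}$ gives $\nu_j(I_l)\le2T_0\sqrt{d_j|I_l|}$. If $\nu_j(I_l)>0$, then $d_j\le(l+1)^2/k$. This proves (a).

For (b), regard $x^{1-p}\sum_j\nu_j(x)$ as a Riemann sum in $t=j/x^{p-1}$. Fatou's lemma gives
$$\begin{aligned}\liminf_{x\to\infty}x^{1-p}\sum_j\nu_j(x)&\ge T_0\int_0^\infty\psi_k\Big(\frac{T_0b(k)}{(\overline\ell t)^{1/(p-1)}}\Big)dt\\&=\frac{(p-1)T_0^p}{\overline\ell}\,b(k)^{p-1}\int y^{-p}\psi_k(y)\,dy=p\rho^p.\end{aligned}$$

**Case 3: $p>1$ and $\overline\ell=0$.** Here $T_0=0$. Put
$$\epsilon_m=\sup_{j\ge m}\frac{a_j^{p-1}}{j},\qquad n_m=\big\lceil\epsilon_m^{-1/2}2^{m(p-1)}\big\rceil,$$
so that $\epsilon_m\downarrow0$. For each $m\ge1$, take $n_m$ copies of the density $p\rho^px^{p-1}/n_m$ on $[2^m,2^{m+1}]$. The support condition, (a) and (b) hold.

A copy in group $m$ has density $O(\epsilon_m^{1/2})$. By (2.4), its potential is $o(x)$ on its support. Its number satisfies $m\le j\le Cn_m$, and therefore
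$$a_{j+i}^{p-1}\le\epsilon_m(j+i)=O\big(\epsilon_m^{1/2}2^{m(p-1)}\big).$$
Thus $a_{j+i}=o(x)$ on the support, and (c) holds.

In all three cases Proposition 1 gives part C. This completes the proof of Theorem 1. $\Box$

## 5 Conclusion

For every $\alpha\in[3/2,2)$, Theorem 1 identifies the sequences of singular values that are compatible with null controllability in some time, and those compatible with it in every time. It gives the exact minimal time for all sequences when $\alpha=3/2$, and for sequences with $\underline\ell=\overline\ell$ when $\alpha>3/2$. In these cases, sharing modes among profiles does not shorten the minimal time.

When $\alpha>3/2$ and $\underline\ell<\overline\ell<\infty$, the bounds (1.4) determine $T_*$ only up to a factor depending on $\alpha$. We make no claim at the endpoint $T=T_*$. Our profiles are also not required to be localized in space.

## 6 Appendix

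**Proof of Lemma 1.** Consider $1-\sqrt{(k^2-\zeta)/(1-\zeta)}$, with the root equal to $1$ at infinity. This function is holomorphic off $[k^2,1]$ and vanishes at infinity. Cauchy's formula gives
$$1-\sqrt{\frac{k^2-\zeta}{1-\zeta}}=\frac1\pi\int_{k^2}^1\sqrt{\frac{s-k^2}{1-s}}\,\frac{ds}{s-\zeta}.$$
With $\zeta=z^2$ and $s=y^2$, this becomes
$$\frac d{dz}\int\log\frac{y+z}{y-z}\,\psi_k(y)\,dy=1-\sqrt{\frac{k^2-z^2}{1-z^2}}.$$
Integrate from $0$ to $x\in(0,1]$ through the upper half-plane and take real parts. The boundary values of the root on $(k,1)$ are imaginary, and $U^{\psi_k}$ is continuous because $\psi_k\in L^{3/2}$. Hence
$$U^{\psi_k}(x)=x-\int_0^{\min(x,k)}\sqrt{\frac{k^2-t^2}{1-t^2}}\,dt,$$
which proves the first assertion.

The function $b$ is continuous, $b(k)=O(k^2)$ as $k\to0$, and $b(k)\to1$ as $k\to1$. So it takes every value in $(0,1)$.

Finally, $\psi_k(x)\le x/(\pi\sqrt{1-x^2})$, so
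$$\int x^{-p}\psi_k\,dx\le\frac{k^{1-p}}{\pi}\arccos k.$$
For $p>1$, the expression in (1.2) is therefore positive and continuous on $(0,1)$, and tends to zero at both ends. It attains its maximum. $\Box$
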